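# How Much Length Can a Hint Buy? Tight Bounds for Sorting with Depth-Two Hard-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi and Gupta found that a depth-two transformer trained to sort short sequences can sort much longer ones if it is also trained on an auxiliary task, or *hint*, such as finding the successor of an element. We prove that a hint of this kind can force length generalization, and we determine by how much. We study depth-two decoders with $H$ hard-attention heads per layer and no positional encoding, tested on $n$ numbers in random order. The width, weights and vocabulary are arbitrary. The guarantee must hold for every model that is correct, through one shared readout, on all training examples up to a given size.

For distinct numbers, fixed $H\ge16$ and large $n$, there is a sharp threshold. If each successor example contains at most $H$ queries, the required training size is exactly $n$. With $H+1$ queries it falls to
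$$\exp\big(\Theta(\sqrt{H\log H\,\log n})\big),$$
so examples of size $N$ guarantee accuracy at length $N^{\Theta(\log N/(H\log H))}$. No hint that can be fitted using half of the heads does better, apart from the constant in the exponent. The upper bound rests on a switching lemma for random orders. It extends to numbers of bounded multiplicity when the second layer attends to a bounded number of positions, and to other tasks that list prompt tokens and have small certificates. We also show that such a guarantee fails at depth three, for worst-case orders, and for unrestricted softmax attention.

## 1 Introduction

Transformers that solve the short instances of a problem perfectly often fail on longer ones (Anil et al., 2022). One remedy is to put some long inputs into the training set, either for the task itself (Jelassi et al., 2023) or for a related task (Cai et al., 2025). Awasthi and Gupta (2023) proposed a remedy that uses no long inputs, called *task hinting*. They trained a depth-two decoder to sort at most 20 numbers, and also to name the successor of a given element. With some repetitions added to the data, its accuracy on 100 random numbers exceeded 92%, compared with less than 1% without the hint. Two other hints, based on counting, gave little or no benefit.

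This is puzzling because the successor hint contains no new information. Its labels can be read off the short sorted sequences that the model already sees. It is natural to ask whether such a hint can *force* a model to generalize, how far it can reach, and how it should be chosen.

We answer these questions for depth-two decoders with hard attention and no positional encoding. We make no assumption about the training algorithm or the mechanism that it finds. We ask how large the training examples must be so that *every* model that fits all of them, using the same readout for both tasks, sorts $n$ distinct numbers presented in random order. For a fixed number $H\ge16$ of heads and large $n$, we prove the following.

1. Sorting data alone guarantees nothing, even one step beyond the training size. The same holds after adding successor examples with up to $H$ queries each.
2. Successor examples with up to $H+1$ queries reduce the required size to $\exp(O(\sqrt{H\log H\log n}))$, which is smaller than every power of $n$.
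3. This is optimal, up to the constant in the exponent, among all hints that can be fitted with $H/2$ heads.

The second statement comes from a structural theorem that does not mention sorting. With high probability over the order of the prompt, the model's final state at every decoding step is *identical* to its final state on some short input. That input has a small, rearranged prompt and retains only a few of the earlier outputs. It is generally not a valid sorting transcript, so ordinary training never sees it. It is, however, a successor example. This gives a rule for designing hints, which we apply to other problems in Section 6.

## 2 Related Work

Zhou et al. (2023) and Huang et al. (2024) relate length generalization to expressibility in variants of the RASP language. Chen et al. (2025) ask for an explicit training length when all shorter examples are available, and we adopt this idealization. Yang et al. (2026) show that no computable bound exists for a class of depth-two transformers that can count, and give exponential bounds at fixed precision.

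Izzo et al. (2025) obtain bounds for one and two layers by simulating long inputs with short ones, as we do. Their bounds grow with the weights and the vocabulary. Henry et al. (2026) treat fixed-precision models of any depth, with a bound that either exceeds the vocabulary size or is exponential in the head dimension. A training length above the vocabulary size says nothing about sorting distinct numbers. Our bounds concern a narrower class and randomly ordered inputs, but they are independent of vocabulary, width, weights and precision.

Golowich et al. (2025) prove length generalization for an abstraction of a single attention head, on distributions where a few planted tokens determine the label. Our certificates play a similar role. The new difficulty at depth two is that deleting tokens changes the keys of those that remain. Gatmiry et al. (2026) study which sorting algorithms trained transformers learn, and which of them generalize. To our knowledge, no earlier work gives matching upper and lower bounds on the length gained from an auxiliary task.

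Our lower bounds use spare heads to detect inputs absent from training, a device also used by Back de Luca and Fountoulakis (2026). Hahn (2020) and Hao et al. (2022) brought restriction and circuit methods to hard attention. Our main lemma adapts Razborov's (1995) encoding proof of Håstad's (1986) switching lemma. The idea of a configuration that is defined by a few elements and destroyed by a few others comes from Clarkson and Shor (1989).

## 3 Sorting

The vocabulary consists of the numbers $1,\dots,q$ and a delimiter $\bot$. We consider inputs $x\bot y$, where $x$ is the *prompt* and $y$ is the output so far. The *size* of the input is $|x|$. It is a *sorting context* if $y$ is a proper prefix of the sorted version of $x$, and its label is then the next entry. A model *sorts* $x$ if it is correct on all $|x|$ sorting contexts, so that greedy decoding produces the whole sorted list.

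**The model.** An *$(H,r)$-transformer* processes a sequence $w$ as follows.

1. For each symbol $a$ and head $h\le H$, it has a strict ranking of all symbols. The *view* of position $i$ is $(w_i;b_1,\dots,b_H)$, where $b_h$ is the best of $w_1,\dots,w_i$ in the ranking for $(w_i,h)$.
2. For each view $v$ and head $h\le H$, it has a strict ranking of all views. If the last position has view $v$, then head $h$ *reads* the $r$ positions whose views are best in the ranking for $(v,h)$. It reads all positions if there are fewer than $r$. Ties between equal views are broken arbitrarily.
3. The *final state* consists of $v$ and the $H$ ranked lists of views that were read. The prediction is an arbitrary function of the final state, called the *readout*.

A model may ignore some of its heads. The case $r=1$ is hard attention in both layers.

To see what this covers, take a standard depth-two decoder without positional encodings, of any width and with any MLPs and layer normalization. Replace its first softmax by an argmax, restrict its second softmax to the $r$ highest scores, and break ties by a fixed order on symbols or views. The result is an $(H,r)$-transformer, because the first block's output at a position is a function of its view. Conversely, every $(H,1)$-transformer arises in this way. One-hot codes make any table of scores bilinear, and a ReLU MLP can compute any function on a finite set.

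Hard attention is also the large-$\beta$ regime of the tempered softmax, which multiplies scores by $\beta\ln\ell$ at length $\ell\ge2$ (Chiang and Cholak, 2022; Awasthi and Gupta, 2023). Suppose that the components are continuous, and that the hard model has no ties between keys with different values or between output logits. There are finitely many views, so all nonzero score gaps exceed some $g>0$. The attention placed on keys that are not best is then at most $\ell^{1-\beta g/2}$ for large $\beta$. This tends to zero uniformly in $\ell$, so for large $\beta$ the two models make the same predictions at all these lengths.

### 3.1 Successor Hints with Several Queries

An *$m$-query successor example* is an input $x\bot y$ in which $y$ lists at most $m$ entries of $x$ in nondecreasing order. Each entry is used at most once, and entries may be skipped. The label is defined as follows.

- If $y$ is empty, the label is $\min x$.
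- If $y$ ends in $a$, and $a$ occurs more often in $x$ than in $y$, the label is $a$.
- Otherwise the label is the least entry of $x$ larger than $a$. If there is none, the example is omitted.

For distinct numbers, one query gives the hint of Awasthi and Gupta. Allowing $m$ queries amounts to asking several successor questions about the same prompt.

These examples can be fitted. For distinct numbers one first-layer head suffices: for symbol $a$ it ranks the numbers above $a$ first, in increasing order, treating $\bot$ as $0$. We call this the *one-head sorter*. If each number occurs at most $\mu$ times, a $(2,2\mu)$-transformer suffices. Its other first-layer head looks for $\bot$. A second-layer head then reads all copies of $a$, and the readout compares their numbers on the two sides of $\bot$.

Let $N^*(n,H,m)$ be the least $N$ for which the following holds for every $q$:

> If an $(H,1)$-transformer is correct on all sorting contexts and all $m$-query successor examples whose prompts consist of at most $N$ distinct numbers, then for every set of $n$ numbers it sorts at least half of the orderings.

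Throughout, we write
$$Q=\sqrt{H\ln H\,\ln n}.$$

**Theorem 3.1.** *Let $H\ge16$, and let $n$ be sufficiently large in terms of $H$. Then*
$$N^*(n,H,m)=n\quad\text{if } m\le H,\qquad\qquad e^{Q/18}<N^*(n,H,m)\le 4e^{5Q}\quad\text{if } m>H.$$

The next two sections give the lower and upper bounds. They are combined in Appendix B.3.

## 4 Interpreting Hints

Consider a model that sorts correctly but also runs the following test. Call an output position holding $a\ge2$ an *orphan* if $a-1$ does not occur before it. One second-layer head looks for an orphan, and reads $\bot$ if there is none. If the last output is $n-1$ and there is no orphan, the model gives a wrong answer.

No short sorting context reveals this error. If $n-1$ is not an orphan, then $n-2$ is in the prompt. Hence $n-2$ has been output, and it must not be an orphan either. Continuing in this way forces all smaller numbers into the prompt.

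The *count* hint of Awasthi and Gupta has no outputs, and their *fill* hint involves only one distinct number, so neither reveals the error. But the successor example
$$n-2,\ \ n-1,\ \ n,\ \ \bot,\ \ n-1$$
does. A successor example lets a number appear in the prompt without appearing in the output, and this breaks the chain.

The next theorem describes two limits on what a hint can reveal.

**Theorem 4.1.** *Let $T$ be any transformer as in Section 3, with $q\ge n$.*

**(a)** *For $1\le m\le n-2$, adding two first-layer heads and $m$ second-layer heads gives a model $T'$ that sorts no ordering of $1,\dots,n$. Yet $T'$ agrees with $T$ on all sorting contexts of size less than $n$, and on every input with at most $m$ distinct numbers after the delimiter.*

**(b)** *For $H\ge16$ and $n$ sufficiently large in terms of $H$, adding at most $H/2$ first-layer heads and one second-layer head gives a model $T'$ that fails to sort at least 99% of the orderings of $1,\dots,n$. Yet $T'$ agrees with $T$ on every input containing at most $e^{Q/18}$ distinct numbers.*

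Part (b) applies to any hint, whatever its format and labels. If a model with $H/2$ heads fits the training set, and each example has at most $e^{Q/18}$ tokens, then some model with $H$ heads fits it and fails.

## 5 Theoretical Analysis

We now show that a depth-two model cannot hide an error much better than in Theorem 4.1(b). Fix $n$ *items*, each carrying a number, with repeated numbers allowed. A prompt is an ordering of the items, and each output token is a copy of an item.

**Theorem 5.1.** *Let $H\ge2$ and $r\ge1$, and let $n$ be sufficiently large in terms of $H$. Fix an $(H,r)$-transformer and $n$ items. With probability at least $1-1/n$, a uniformly random ordering $x$ of the items has the following property.*

*For every sequence $y$ of items, every $k$, and every choice of $k$ marked positions in $x\bot y$, there is an input $x'\bot y'$ such that:*

1. *the transformer has the same final state on $x'\bot y'$ as on $x\bot y$;*
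2. *$y'$ is the subsequence of $y$ formed by the positions that are marked, read, or last;*
3. *$x'$ is an ordering of at most $(r+k)e^{5Q}$ items, including the marked items and those copied in $y'$.*

**Corollary 5.2.** *Let $H,r,n$ be as above, and let $\mu\ge1$. Suppose an $(H,r)$-transformer is correct on all $(rH+\mu)$-query successor examples of size at most $(r+2\mu+1)e^{5Q}$ whose prompts have multiplicities at most $\mu$. Then for every multiset of $n$ numbers with multiplicities at most $\mu$, it sorts a random ordering with probability at least $1-1/n$.*

*Proof.* Take an ordering with the property in Theorem 5.1, and any of its sorting contexts. Mark an item carrying the correct next number. If $y$ ends in $a$, also mark all copies of $a$ in $x$ and in $y$. This marks at most $2\mu+1$ positions. The input $x'\bot y'$ is then a successor example with at most $rH+\mu$ queries and the same label. The model is correct on it and has the same final state on $x\bot y$. ∎

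The corollary covers numbers drawn uniformly with replacement when $q\ge n$. Their order is uniform given their multiset. Some number occurs more than $\mu$ times with probability at most $n/\mu!$, so $\mu=\lceil\ln n\rceil$ and $r=2\mu$ suffice with high probability.

The proof of Theorem 5.1 is in Appendix A. The last position reads only a few positions, and we would like to keep those and the items that they attend to. But these items have heads of their own. Once their targets are deleted they acquire new views, which may attract the second layer. Keeping their targets as well only repeats the problem.

Our solution is to *move each newly needed item earlier*, dividing its position by about $C$. The recursion then ends after $O(\log n/\log C)$ rounds, each of which multiplies the number of items by $H$. Moving items can itself create attractive views. The switching lemma shows that, apart from about $C^{H+2}$ exceptional items, any set of items can be moved without doing so. Balancing $C^{H+2}$ against $H^{\log n/\log C}$ gives the exponent $Q$.

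**Algorithmic Implications.** For distinct numbers, the number of queries in $x'\bot y'$ is at most one plus the number of earlier output positions that are read. Thus the single-query hint already protects every step at which the model reads no earlier output. To protect all steps when $r=1$, the number of queries should exceed the number of heads. Since Theorem 5.1 preserves the entire final state, it also applies when each task has its own readout, provided that decoding uses the readout trained on the hint.

## 6 Hints for Other Problems

Consider any task whose output is a sequence of prompt tokens. A *certificate* for a labelled input $x\bot y$ is a set of positions with the following property. The label stays defined and unchanged when we reorder the prompt and delete positions outside the set, provided that we keep the delimiter, the last position, and the items copied by the remaining outputs.

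**Corollary 6.1.** *Let $H,r,n$ be as in Theorem 5.1. Suppose an $(H,r)$-transformer is correct on all labelled inputs with $|x|\le(r+k)e^{5Q}$ and $|y|\le rH+k+1$. Then for any $n$ items, with probability at least $1-1/n$ over their order $x$, it is correct on every input $x\bot y$ that has a certificate of size at most $k$.*

*Proof.* Mark the certificate and apply Theorem 5.1. ∎

The resulting rule for designing a hint is to take a small instance, erase all but a few of the outputs produced so far, and ask for the next one.

For example, suppose that the tokens are the edges of a path from a fixed start vertex, and must be listed in path order. The hint shows a few edges and asks for the edge leaving the endpoint of the last one. Or suppose that the tokens are planar points in general position, and the task is to list the vertices of their convex hull. The hint shows a few hull vertices and asks for the one following the last. In both cases the correct next item is a certificate of size one.

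## 7 Discussion and Limitations

A hint that adds no information can turn no guaranteed generalization into a quasi-polynomial gain in length. Three of our restrictions cannot simply be dropped.

**Proposition 7.1.** *Let $q\ge n\ge3$. With at most one extra head per layer, any model can be changed without affecting inputs of fewer than $n$ tokens, so that it fails to sort:*

1. *the increasing ordering of $1,\dots,n$, using depth two and hard attention;*
2. *every ordering of $1,\dots,n$, using depth three and hard attention;*
3. *every ordering of $1,\dots,n$, using an unrestricted softmax head.*

In these settings, a guarantee for models with spare heads must use something beyond correctness on short examples, such as a bound on the weights or the bias of the optimizer.

Our results are asymptotic, and they give no useful bound for the 16 heads and 100 numbers of the original experiments. We assume correctness on all short examples, and we do not show that gradient descent or a small random sample achieves it. Our negative results show that the count and fill hints give no guarantee, but they do not explain why a hint can hurt in practice. It would be interesting to find the constant in the exponent of Theorem 3.1, and to learn what hints can guarantee for deeper models trained with weight decay.

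## References

- C. Anil et al. Exploring length generalization in large language models. NeurIPS, 2022.
- P. Awasthi and A. Gupta. Improving length-generalization in transformers via task hinting. arXiv:2310.00726, 2023.
- A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and transformers under minimal overparametrization. arXiv:2605.22964, 2026.
- Z. Cai, N. Lee, A. Schwarzschild, S. Oymak and D. Papailiopoulos. Extrapolation by association: Length generalization transfer in transformers. 2025.
- T. Chen, T. Ma and Z. Li. Non-asymptotic length generalization. arXiv:2506.03085, 2025.
- D. Chiang and P. Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 1989.
- K. Gatmiry et al. Transformers learn two competing sorting algorithms, and only one length-generalizes. arXiv:2610.26974, 2026.
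- N. Golowich, S. Jelassi, D. Brandfonbrener, S. Kakade and E. Malach. The role of sparsity for length generalization in transformers. arXiv:2502.16792, 2025.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
- Y. Hao, D. Angluin and R. Frank. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. *TACL* 10, 2022.
- J. Håstad. Almost optimal lower bounds for small depth circuits. STOC, 1986.
- M. Henry, M. Rizvi-Martel and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.
- X. Huang et al. A formal framework for understanding length generalization in transformers. arXiv:2410.02140, 2024.
- Z. Izzo, E. Nichani and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.
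- S. Jelassi et al. Length generalization in arithmetic transformers. arXiv:2306.15400, 2023.
- A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.
- A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang and A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.
- H. Zhou et al. What algorithms can transformers learn? A study in length generalization. arXiv:2310.16028, 2023.

## A Shrinking a Random Prompt [Proof of Theorem 5.1]

### A.1 Notation

Number the items $1,\dots,n$. Give them independent uniform *times* $t_j\in(0,1)$, and let $x$ list them by increasing time. Put $C=e^{Q/H}>1$. For a set $A$ of items, let $t^A$ be obtained from $t$ by dividing the times of the items in $A$ by $C$. We discard the null event that two of the $2n$ numbers $t_j,t_j/C$ coincide.

For each item $a$ and first-layer head $h$, rank the items as that head ranks their numbers, breaking ties by index. Call this the $(a,h)$-ranking. It does not depend on the times. An item is *visible* to $a$ if its time is at most that of $a$.

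A *pattern* is a tuple of items $p=(a;b_1,\dots,b_H)$. Its *owner* is $a$, and $\operatorname{supp}p$ is the set of its entries. It *occurs* in a vector of times if each $b_h$ is the best item visible to $a$ in the $(a,h)$-ranking. Each item owns exactly one occurring pattern. The numbers carried by the entries of that pattern form the item's view.

We will use the following fact twice:
$$\text{if } p \text{ occurs in } t^A, \text{ then } p \text{ occurs in } t^{A\cap\operatorname{supp}p}. \tag{1}$$
Indeed, the times of the entries of $p$ do not change, and every other time can only increase.

### A.2 Protecting a Pattern

Call an item $j\ne a$ a *rival* of $a$ if, for some head $h$ and some $\theta\in\{t_a,t_a/C\}$,

- $t_j<C\theta$, and
- $j$ is strictly better in the $(a,h)$-ranking than every item $i$ with $t_i<\theta$.

For a pattern $p$, let $U(p)$ consist of $\operatorname{supp}p$ and the rivals of its owner.

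**Lemma A.1.** *If $p$ occurs in $t^Z$ and $A\cap U(p)=\emptyset$, then $p$ occurs in $t^{Z\cup A}$.*

*Proof.* Let $a$ be the owner, and let $\theta=t^Z_a$. The times of the entries of $p$ do not change. An item $j$ that becomes visible to $a$ lies in $A$ and has $t_j<C\theta$. Since it is not a rival, for each head it is no better than some item $i$ with $t_i<\theta$. That item was already visible, so the best visible item does not change. ∎

Put
$$\kappa=\lceil C\ln(8Hn^2)\rceil,\qquad W=H+1+2H\kappa.$$
Call $t$ *regular* if all times are at least $1/(4n^2)$ and each item has at most $2H\kappa$ rivals. In that case $|U(p)|\le W$ for every $p$.

**Lemma A.2.** *The vector $t$ is regular with probability at least $1-1/(2n)$.*

*Proof.* Some time is below $1/(4n^2)$ with probability at most $1/(4n)$.

Now fix $a$, $h$ and one of the two choices of $\theta$. Condition on $t_a$ and on the set $J$ of items $j\ne a$ with $t_j<C\theta$. Each member of $J$ has time below $\theta$ independently, with probability $\theta/\min(1,C\theta)\ge1/C$. If this choice produces at least $\kappa$ rivals, then none of the best $\kappa$ members of $J$ has time below $\theta$. This has probability at most $e^{-\kappa/C}\le1/(8Hn^2)$. A union bound over the $2Hn$ choices gives another $1/(4n)$. ∎

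### A.3 A Switching Lemma for Random Orders

Fix a set $\mathcal B$ of patterns, not depending on $t$. Call a vector of times *safe* if no pattern of $\mathcal B$ occurs in it. For an integer $s\ge1$, put
$$\rho=\frac1{4(H+1)C},\qquad M=\big\lceil 2sW\rho^{-(H+1)}\big\rceil.$$

**Lemma A.3.** *Outside an event of probability at most $2^{1-s}$, the following holds. If $t$ is regular and safe, then there is a set $X_0$ of at most $(H+1)M$ items such that $t^A$ is safe for every $A$ disjoint from $X_0$.*

*Proof.* Say that a set $Z$ *creates* $p\in\mathcal B$ if $Z\subseteq\operatorname{supp}p$ and $p$ occurs in $t^Z$. A creating set has at most $H+1$ items, and it is nonempty when $t$ is safe.

By (1), any set $X_0$ that meets all creating sets makes $t^A$ safe for every $A$ disjoint from it. For safe $t$, the union of a maximal family of disjoint creating sets is such a set. It therefore suffices to show $\Pr[E]\le2^{1-s}$, where $E$ is the event that $t$ is regular and safe and has $M$ disjoint creating sets.

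*A random procedure.* Let $F$ contain each item with probability $\rho$, independently of the other items and of $t$. Fix an order on $\mathcal B$, and set $F_1=F$. In round $i$, let $p_i$ be the first pattern of $\mathcal B$ that is created by a subset of $F_i$, and stop if there is none. Choose such a subset $Z_i$ by a fixed rule, and put
$$F_{i+1}=F_i\setminus U(p_i).$$
The sets $Z_i$ are disjoint. Let $E'$ be the event that $t$ is safe and the procedure completes $s$ rounds.

*A lower bound on $\Pr[E']$.* Fix $t\in E$ and $M$ disjoint creating sets. The number of these sets contained in $F$ is a sum of independent indicators, with mean at least $M\rho^{H+1}\ge2sW\ge8$. By Chebyshev's inequality, it is at least $sW$ with probability at least $1/2$. Each round removes at most $W$ items, and so spoils at most $W$ of the sets. In this case the procedure completes $s$ rounds. Hence
$$\Pr[E']\ge\tfrac12\Pr[E]. \tag{2}$$

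*An upper bound on $\Pr[E']$.* For $(t,F)\in E'$, let $c_i$ be the set of coordinates of the tuple $p_i$ at which the members of $Z_i$ first appear. It is a nonempty subset of $H+1$ coordinates, with $|c_i|=|Z_i|$. Call $c=(c_1,\dots,c_s)$ the *code*. With $Z=Z_1\cup\dots\cup Z_s$, define
$$\Phi(t,F)=(t^Z,\ F\setminus Z).$$

We claim that $\Phi$ is injective on the pairs with a given code. Consider the vector $t^{Z_i\cup\dots\cup Z_s}$. The pattern $p_i$ occurs in it by Lemma A.1, since $Z_{i+1},\dots,Z_s$ avoid $U(p_i)$. By (1), every pattern of $\mathcal B$ that occurs in it is created by a subset of $F_i$. So $p_i$ is the first pattern of $\mathcal B$ that occurs in this vector.

Starting from $t^Z$, we can therefore find $p_1$, recover $Z_1$ from $c_1$, and multiply the times of its members by $C$. Repeating this recovers $Z_2,\dots,Z_s$, and hence $t$ and $F$. This proves the claim.

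On the pairs with a given code and a given $Z$, the map $\Phi$ multiplies volume in $t$ by $C^{-|Z|}$. It multiplies the probability of the second coordinate by $((1-\rho)/\rho)^{|Z|}$. Overall it multiplies probability by
$$\Big(\frac{1-\rho}{\rho C}\Big)^{|Z|}\ge\big(3(H+1)\big)^{|Z|}.$$
For a fixed code, the images for different $Z$ are disjoint, so their total probability is at most one. Thus
$$\Pr[E'\text{ holds with code }c]\le\prod_{i=1}^s\big(3(H+1)\big)^{-|c_i|}.$$
Summing over all codes gives
$$\Pr[E']\le\Big(\big(1+\tfrac1{3(H+1)}\big)^{H+1}-1\Big)^s\le(e^{1/3}-1)^s\le2^{-s}.$$
Together with (2), this proves the lemma. ∎

### A.4 Closing a Set of Items

Put $G=\lceil\ln(4n^2)/\ln C\rceil$.

**Lemma A.4.** *Let $t$ be regular, and let $X$ be any set of items. There is a set $A$ disjoint from $X$, with $|X\cup A|\le|X|H^{G+1}$, such that every pattern that occurs in $t^A$ and has its owner in $X\cup A$ has all its entries in $X\cup A$.*

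*Proof.* Let $\theta_a=t_a$ for $a\in X$, and $\theta_a=t_a/C$ otherwise. Let $\pi_h(a)$ be the best item in the $(a,h)$-ranking among those with $t_j<\theta_a$, if there is one.

Let generation $0$ be $X$. Let generation $g+1$ consist of the items $\pi_h(a)\notin X$, for $a$ in generation $g$ and $h\le H$. Such an item $j$ has $\theta_j=t_j/C<\theta_a/C$. By induction, every item $a$ of generation $g$ has $\theta_a<C^{-g}$. Since $t$ is regular, generation $G+1$ is empty. Let $A$ be the union of generations $1,\dots,G$. Then
$$|X\cup A|\le|X|(1+H+\dots+H^G)\le|X|H^{G+1}.$$

Now take $a\in X\cup A$, so that $t^A_a=\theta_a$. An item $j\notin X\cup A$ that is visible to $a$ in $t^A$ has $t_j<\theta_a$. It is therefore worse than $\pi_h(a)$, which is visible and lies in $X\cup A$. So the best visible item lies in $X\cup A$ for every head. ∎

### A.5 The Second Layer

*Proof of Theorem 5.1.* Consider views $v,v_1,\dots,v_H$, formed from $\bot$ and the numbers on the items, and a set $D$ of at most $rH$ items. Let $\mathcal B(v,v_1,\dots,v_H,D)$ consist of the patterns such that

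- the owner is not in $D$, and
- for some $h$, the pattern's view is strictly better than $v_h$ in the second-layer ranking for $(v,h)$.

There are at most $(n+1)^{(H+1)^2+rH}$ such families. Take
$$s=\big\lceil((H+1)^2+rH+1)\log_2(n+1)\big\rceil+2.$$
By Lemmas A.2 and A.3 and a union bound, with probability at least $1-1/n$ the vector $t$ is regular and the statement of Lemma A.3 holds for all these families. Fix such a $t$.

*Choosing the short input.* Take any $y$ and any $k$ marked positions. In the run on $x\bot y$, let $v$ be the view of the last position. Let $v_h$ be the worst view read by head $h$, and let $D$ be the set of prompt items read by some head. Then $t$ is safe for $\mathcal B(v,v_1,\dots,v_H,D)$, because an unread position cannot have a view better than $v_h$. Let $X_0$ be the set supplied by Lemma A.3.

Let $P$ consist of the delimiter and all positions that are marked, read, or last. Thus $|P|\le rH+k+2$. Form $X$ by adding the following items to $X_0$:

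- for each prompt position in $P$, the set $U(p)$, where $p$ is its pattern in $t$;
- for each other position in $P$, the item that it copies, if any, and one item carrying each number selected by its first-layer heads.

Then $|X|\le(H+1)M+|P|W$. Take $A$ from Lemma A.4. Let $x'$ list the items of $X\cup A$ in the order given by $t^A$, and let $y'$ consist of the positions of $y$ that lie in $P$. By Lemma A.4, each item has the same pattern in $x'$ as in $t^A$.

*The final state is unchanged.* Every position in $P$ keeps its view. For a prompt position this follows from Lemma A.1 with $Z=\emptyset$, since $A$ avoids $U(p)$. A position at or after the delimiter originally sees $\bot$ and all numbers in $x$. It now sees a subset of these symbols that still contains the choice of each head.

In particular, the last view is still $v$, so the second layer uses the same rankings. Fix a head $h$. The positions that it read are still present, with the same views. The other positions of $P$ also keep their views, which are no better than $v_h$. Every remaining position is a prompt item outside $D$. Since $t^A$ is safe, its view is no better than $v_h$ either. So head $h$ reads the same list of views as before. If the original input had fewer than $r$ positions, then all of them lie in $P$ and the same conclusion holds.

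*The size.* We have $s=O_H(r\ln n)$ and $W=O_H(C\ln n)$, so
$$|X|=O_H\big((r+k)\,C^{H+2}\ln^2n\big).$$
Since $H\ge2$, we have $C^{H+2}\le C^{2H}=e^{2Q}$. Also,
$$H^{G+1}\le H^2\exp\Big(\frac{H\ln H\,\ln(4n^2)}{Q}\Big)=O_H(e^{2Q}).$$
Hence $|x'|=O_H\big((r+k)e^{4Q}\ln^2n\big)$. This is at most $(r+k)e^{5Q}$ once $n$ is large in terms of $H$. ∎

## B Formal Constructions [Proofs of the Lower Bounds]

Each construction runs a test alongside $T$, using the extra heads. If the test *fires*, the model predicts $\bot$, which is never the label of a sorting context. Otherwise it predicts what $T$ does. A head can check whether some set of symbols or views has appeared by ranking that set first. The tests use only the best view read by each second-layer head.

### B.1 Too Few Queries

*Proof of Theorem 4.1(a).* At a position holding a number $a$, one first-layer head looks for $\bot$ and the other looks for $a-1$. The view therefore shows whether this is an output position, and whether it is an orphan in the sense of Section 4.

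For $h\le m$, second-layer head $h$ ranks orphans first, and output positions holding $h$ next. The test fires if the last position is an output holding $n-1$, and each head $h$ reads an output position that holds $h$ and is not an orphan.

If the test fires, then there is no orphan, and the $m+1$ distinct numbers $1,\dots,m,n-1$ all occur after the delimiter. If the input is also a sorting context, the argument of Section 4 shows that all of $1,\dots,n-1$ have been output. At least one entry remains, so the size is at least $n$.

Finally, for every ordering $x$ of $1,\dots,n$, the test fires on $x\bot\,1,2,\dots,n-1$. ∎

### B.2 Arbitrary Hints

*Proof of Theorem 4.1(b).* Put
$$b=\lfloor H/8\rfloor\ge2,\qquad d=\Big\lfloor\sqrt{\frac{b\ln n}{2\ln(2b)}}\Big\rfloor,\qquad \Gamma=(2b)^{\lceil d/b\rceil+4}.$$
Take a complete $2b$-ary tree of depth $d$. Give each node at depth $\ell$ its own $2b$ *classes*, each consisting of $\Gamma^\ell$ numbers, with all classes disjoint. At each internal node, match the $2b$ classes with the $2b$ children. The total count of numbers needed is at most
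$$4b(2b\Gamma)^d\le(2b)^{2+d^2/b+6d}\le n^{1/2+o(1)}.$$
For large $n$ we can therefore choose them from $1,\dots,n$.

Consider a position whose number lies in a class of an internal node. It uses $2b$ heads to check which classes of that node have appeared, counting its own. It uses another $2b$ heads to check the classes of the matched child. It *complains* if at least $b$ classes of its node have appeared but some class of that child has not. Other positions never complain.

A position holding $\bot$ checks the classes of the root. One second-layer head looks for a complaint. The test fires if the last symbol is $\bot$, all root classes have appeared, and no position complains. This uses $4b\le H/2$ first-layer heads.

*Firing requires many numbers.* Suppose that the test fires, and call a node *full* if all its classes appear. The root is full. In a full internal node, consider the first appearances of its $2b$ classes. Each of the last $b$ of these sees at least $b$ classes and does not complain, so its matched child is full. Hence there are at least $b^d$ full leaves, and the input contains more than $b^d$ distinct numbers. For large $n$,
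$$d\ln b\ \ge\ \tfrac12\,d\ln(2b)\ \ge\ \tfrac13\sqrt{b\ln(2b)\ln n}\ \ge\ Q/18,$$
where the last step uses $b\ge H/12$ and $\ln(2b)\ge\frac13\ln H$.

*A random ordering fires the test.* Let $x$ be a random ordering of $1,\dots,n$. All root classes appear in it. A complaint requires a class $K$ of a non-root node such that $b$ numbers belonging to the parent node precede all numbers of $K$. The parent has $(2b/\Gamma)|K|$ numbers, so this has probability at most $(2b/\Gamma)^b$. There are at most $2(2b)^{d+1}$ choices of $K$. The probability of any complaint is therefore at most
$$2(2b)^{d+1}(2b)^{-d-3b}\le2\cdot4^{-5}<0.01.$$
With probability at least $0.99$, the test fires on $x\bot$. ∎

### B.3 The Threshold

*Proof of Theorem 3.1.* We always have $N^*\le n$. For $m\le H$, apply Theorem 4.1(a) to the one-head sorter, adding $H$ second-layer heads. The result uses three first-layer heads, so it is an $(H,1)$-transformer. It fits all the training examples of size at most $n-1$ and sorts no ordering of $1,\dots,n$. Hence $N^*=n$.

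For $m>H$, the upper bound is Corollary 5.2 with $r=\mu=1$. The lower bound is Theorem 4.1(b) applied to the one-head sorter. ∎

### B.4 Dropping the Restrictions

*Proof of Proposition 7.1.*

1. A position holding $a\ge2$ complains if $a-1$ has not appeared. A position holding $\bot$ looks for $n$. The test fires at $\bot$ if $n$ has appeared and the second layer finds no complaint. This requires all of $1,\dots,n$ to appear, and it happens on $1,2,\dots,n,\bot$.

2. The first layer identifies output positions. In the second, an output holding $a\ge2$ complains unless an earlier *output* holds $a-1$. The test fires if the last position is an output holding $n-1$ and the third layer finds no complaint. This requires the delimiter and at least $n-1$ outputs. It happens at the last step of sorting any ordering of $1,\dots,n$.

3. A softmax head with equal scores computes the fraction of tokens equal to $\bot$. The test fires at $\bot$ if this fraction is less than $1/n$. This requires more than $n$ tokens, and it happens on $x\bot$ whenever $|x|=n$. ∎
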